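# Invertibility of the Square Single-Layer QBX Matrix on Plane Curves: A Parity Law and a Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct solver for Quadrature by Expansion (QBX) inverts a square matrix whose sources and targets lie on the same grid. We ask when this matrix is invertible, for the planar Laplace single layer with interior centers and any fixed order $p$. First, we take the $N$-point trapezoidal rule on an analytic curve $\gamma$ of logarithmic capacity different from one, with expansion radii $\rho|\gamma'|$. For $\rho$ below one constant and $N\rho$ above another, the matrix is invertible for every odd $N$. For even $N$, outside narrow resonance windows, its determinant follows the sign of $\cos(N\omega(\rho)/2)$, where $\omega$ is the mean conformal rotation of the centers relative to the nodes. If $\oint\kappa\,\mathrm d|\gamma'|\ne0$, with $\kappa$ the curvature, the first singular radius in this range is asymptotic to an explicit multiple of $N^{-1/3}$. Away from resonance, the density for analytic data has error $O(\rho^{p+1}+N^{-1}e^{-N\rho/2})$, although the inverse is exponentially large in $N\rho$. Second, we take Gauss–Legendre panels with an odd number of nodes and radii equal to a sufficiently large fixed multiple of the panel length. The matrix is then exactly singular on some arbitrarily fine, nearly uniform meshes of a circle.

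## 1 Introduction

Quadrature by Expansion [9] evaluates a layer potential on the boundary through a truncated local expansion about a nearby center. Usually the expansion coefficients are computed on an oversampled grid. Fikl and Klöckner [3] construct a fast direct solver for QBX, and for this purpose they use one grid for both sources and targets. Their solution error bounds contain the condition number of the resulting square matrix, so they presuppose that it is invertible. For the single layer, on which their error analysis is based, this is not evident. The matrix is nonsymmetric, has no identity part, and samples a smooth kernel.

The truncation and quadrature errors of QBX are well understood [1, 2]. With mesh size $h$ and expansion radius $r$, high-order convergence calls for $r/h\to\infty$, and $r=\sqrt h$ is suggested in [9, Section 3.1]. Two recent papers address stability. Wind-Andersen [13] treats the two-sided double layer with exactly integrated coefficients. Xiang [14] treats the one-sided Helmholtz combined-field matrix on a single trapezoidal grid, at a fixed ratio $r/h$. He proves stability except at finitely many ratios, which arise from aliasing at frequency zero, and first-order convergence after a diagonal correction. Both results concern equations of the second kind. When $r/h\to\infty$, the smallest singular value of the single-layer matrix is exponentially small in $r/h$, and curvature is no longer a small perturbation relative to it.

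For $p=0$, the matrix is the collocation matrix of the method of fundamental solutions. The solvability theorems known to us for general Jordan curves place sources and collocation points on the images of two concentric circles under one conformal map [7, 8]. Normal offsets are generally not of this form. On a disk, rotating an even number of sources by half a step is known to make the matrix singular [12]. We will see that a noncircular curve can produce such a rotation by itself. Singular nonsymmetric collocation matrices are also known for radial basis functions [6].

The results of this paper, all for the planar Laplace single layer with fixed $p$, are the following.

- For the trapezoidal rule on an analytic curve of capacity different from one, we give an invertibility criterion for radii ranging from a large multiple of $h$ up to a small constant. The matrix is invertible for odd $N$. For even $N$ it is invertible outside narrow windows, where we also find how the sign of its determinant varies (Theorem 1).
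- In the same setting, we prove convergence of the density for analytic data. This covers $r\sim\sqrt h$, and also a choice $r\sim h\log(1/h)$ that gives order $p+1$ up to logarithms (Corollary 1).
- We show that the first singular radius for even $N$ is of order $h^{1/3}$, with a sharp constant, whenever one explicit integral over the curve is nonzero (Corollary 2).
- We construct exactly singular matrices on nearly uniform Gauss–Legendre meshes of a circle, for every odd node count and every sufficiently large fixed ratio of radius to panel length (Theorem 2).

Section 2 describes the discretization and defines the rotation $\omega$. Section 3 treats trapezoidal grids, Section 4 treats panel meshes, and Section 5 discusses limitations.

## 2 Preliminaries

Let $\gamma:\mathbb R/2\pi\mathbb Z\to\mathbb C$ be a regular, real-analytic, counterclockwise parametrization of a Jordan curve $\Sigma$ with curvature $\kappa$. We consider
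$$\int_\Sigma G(x,y)\sigma(y)\,\mathrm ds_y=b(x),\qquad G(x,y)=-\frac1{2\pi}\log|x-y|. \tag{1}$$
We assume that the logarithmic capacity of $\Sigma$ is not $1$. The operator in (1) is then injective on $L^2(\Sigma)$ [15].

### 2.1 Quadrature by Expansion

Replacing $G(\cdot,y)$ by its Taylor polynomial of degree $p\ge0$ about a center $c$ gives
$$G_p(x,c,y)=-\frac1{2\pi}\Big(\log|y-c|-\operatorname{Re}\sum_{l=1}^p\frac1l\Big(\frac{x-c}{y-c}\Big)^l\Big).$$
For nodes $x_j$, weights $w_j$ and centers $c_j$, the square QBX matrix is
$$A_{ij}=G_p(x_i,c_i,x_j)\,w_j. \tag{2}$$
Until Section 4 we use the trapezoidal rule:
$$h=\frac{2\pi}N,\quad t_j=jh,\quad x_j=\gamma(t_j),\quad w_j=h|\gamma'(t_j)|,\quad c_j=c(t_j),\quad c=\gamma+i\rho\gamma'.$$
Thus each center lies on the interior normal, at a distance of $\rho/h$ local grid spacings.

We write $n=N/2$ and $e_p(z)=\sum_{l\le p}z^l/l!$. Constants $C$ and $O(\cdot)$ depend only on $\gamma$ and $p$ unless stated otherwise. Throughout, $\rho$ is sufficiently small and $n\rho$ is sufficiently large.

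### 2.2 Kernel Expansions

For $s\in\mathbb R$, let $H_s$ be the space of Fourier series with $\|u\|_s^2=\sum_k e^{2s|k|}|\hat u_k|^2<\infty$. Put $\|u\|=\|u\|_0$, $D=-i\,\mathrm d/\mathrm dt$ and $\langle k\rangle=1+|k|$. Real and imaginary parts of series are defined coefficientwise. For analytic functions, they are the continuations of the real and imaginary parts from the real axis. For real $u$, let
$$\Pi u=\hat u_0+2\sum_{k>0}\hat u_ke^{ikt},\qquad\text{so that }\operatorname{Re}\Pi u=u.$$

Fix $d>0$ such that $\gamma$ is holomorphic and injective modulo $2\pi$ near $|\operatorname{Im}t|\le5d$. If a linear operator maps $e^{ikt}$ to $e^{ikt}\mathfrak a_k(t)$, we call $\mathfrak a_k$ its symbol.

**Lemma 1.** *If the symbol of $\mathcal L$ is holomorphic with $|\mathfrak a_k|\le M_k$ on $|\operatorname{Im}t|\le d$, then $\|\mathcal Lu\|_s^2\le C\sum_kM_k^2e^{2s|k|}|\hat u_k|^2$ for $|s|\le d/2$.*

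*Proof.* Shifting the contour bounds the $(l,k)$ entry of $\mathcal L$ by $M_ke^{-d|l-k|}$. Now use $e^{s|l|}\le e^{s|k|}e^{d|l-k|/2}$ and Young's inequality. ∎

Set $\mu=|\gamma'|\,\sigma\circ\gamma$. The function $\Lambda(t,t')=\log\frac{\gamma(t)-\gamma(t')}{e^{it}-e^{it'}}$ is holomorphic and periodic in both variables on the strip of half-width $5d$. For real $\mu$ and $0\le\operatorname{Im}t\le4d$, the potential at $\gamma(t)$ is the real part of
$$F\mu(t)=\sum_{k\ge1}\frac{\hat\mu_k}ke^{ikt}+R\mu(t),\qquad R\mu(t)=-\frac1{2\pi}\int_0^{2\pi}\Lambda(t,t')\mu(t')\,\mathrm dt'.$$
Here $|Re^{ik\cdot}|\le Ce^{-4d|k|}$ on $|\operatorname{Im}t|\le4d$.

The operator in (1) is $S=\operatorname{Re}F$. We have $2\max(1,|D|)S=I+K$, with $K:H_{-3d}\to H_{3d}$ bounded. By injectivity and the Fredholm alternative, $I+K$ is invertible on $H_0$. Its inverse $I-K+K(I+K)^{-1}K$ has the same form. It follows that $\langle D\rangle^{-1}S^{-1}$ is uniformly bounded on $H_s$ for $|s|\le d$, and that
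$$FS^{-1}=\Pi+K_0,\qquad\operatorname{Re}K_0=0,\qquad K_0:H_{-3d}\to H_{3d}\text{ bounded}, \tag{3}$$
where $K_0=(R-\Pi\operatorname{Re}R)S^{-1}$.

The center $c(t)$ has the complex parameter $\phi(t)=\gamma^{-1}(c(t))$. Put $\zeta=\gamma''/\gamma'$. Inverting the Taylor series of $\gamma$ gives, on $|\operatorname{Im}t|\le3d$,
$$\phi(t)=t+\psi(t),\qquad\psi=i\rho+\rho^2\chi,\qquad\chi=\frac\zeta2-i\rho\Big(\frac{\zeta^2}3-\frac{\zeta'}6\Big)+O(\rho^2). \tag{4}$$
For holomorphic $f$, let $Tf(t)$ be the degree-$p$ Taylor polynomial of $f\circ\gamma^{-1}$ about $c(t)$, evaluated at $\gamma(t)$. By the chain rule,
$$Tf=\sum_{l=0}^pa_l\cdot\big((\rho D)^lf\big)\circ\phi=Q(f\circ\phi),\qquad Q=\sum_{l=0}^pq_l\,(\rho D)^l, \tag{5}$$
where $a_l$ and $q_l$ are holomorphic and equal to $1/l!+O(\rho)$ on $|\operatorname{Im}t|\le2d$.

The integral operator with kernel $G_p(\gamma(t),c(t),\gamma(t'))$ is $\mathcal A=\operatorname{Re}TF$, extended complex-linearly from real densities. By (4) and (5), its symbol satisfies
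$$|\mathfrak a_k(t)|\le C\langle k\rangle^{-1}(1+\rho|k|)^pe^{-(\rho-C\rho^2)|k|},\qquad|\operatorname{Im}t|\le2d. \tag{6}$$

For vectors we use the norm $\|\mu\|_N=(N^{-1}\sum_j|\mu_j|^2)^{1/2}$. We also need the elementary *sampling inequality*: if $N$ points $y_j$ on the circle have gaps in $[h/2,2h]$, then each of $\|Z\|$ and $\|(Z(y_j))_j\|_N$ is at most $C$ times the other plus $C\|DZ\|/n$.

### 2.3 Conformal Rotation of the Centers

We straighten the thin ring between $\Sigma$ and the curve of centers by an iteration of Theodorsen–Garrick type [4]. We need the resulting maps to be analytic in a strip that does not shrink with $\rho$. Let $\mathcal W$ be the Banach algebra of real periodic functions with norm $\sum_ke^{d|k|}|\hat f_k|$. We write $[f]$ for the mean of $f$ and $f_\beta(x)=f(x+i\beta)$.

**Lemma 2.** *For small $\rho$ there are real numbers $\beta=\rho+O(\rho^2)$ and $\omega=\omega(\rho)$, and functions $\Phi,\Psi,g$ with $\Phi-x$, $\Psi-x$ and $g$ of size $O(\rho)$ in $\mathcal W$, such that for real $x$*
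$$\Phi(x+i\beta)=\phi(\Psi(x)),\qquad\operatorname{Im}g(x+i\beta)=\operatorname{Re}\psi(\Psi(x))-\omega. \tag{7}$$
*The function $\omega$ is continuous, does not depend on $N$ or $p$, and satisfies*
$$\omega(\rho)=\frac{5J}{24\pi}\rho^3+O(\rho^4),\qquad J=\int_0^{2\pi}\kappa\,\frac{\mathrm d|\gamma'|}{\mathrm dt}\,\mathrm dt. \tag{8}$$
*If $\gamma(-t)=\overline{\gamma(t)}$ after a rigid motion and a shift of $t$, then $\omega\equiv0$.*

*Proof.* Let $L_\beta=(i\sinh\beta D)^{-1}$ on nonconstant modes and $L_\beta1=0$. For real $f$,
$$(L_\beta f)_\beta=\cosh(\beta D)L_\beta f+i(f-[f]).$$
Both $L_\beta$ and $\cosh(\beta D)L_\beta$ have norm at most $1+1/\beta$ on $\mathcal W$. The $\beta$-derivative of the latter has norm at most $\beta^{-2}$.

Write $\chi=\chi_1+i\chi_2$ with $\chi_1,\chi_2$ real, and put $\chi_j^\eta(x)=\chi_j(x+\eta(x))$. By Taylor expansion and Cauchy's estimates, $\eta\mapsto\chi_j^\eta$ is bounded and Lipschitz on the ball of radius $d/4$ in $\mathcal W$. On this ball, the map
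$$\eta\mapsto\rho^2\big(\cosh(\beta D)L_\beta\chi_2^\eta-\chi_1^\eta+[\chi_1^\eta]\big),\qquad\beta=\rho+\rho^2[\chi_2^\eta],$$
has size and Lipschitz constant $O(\rho)$. It therefore has a unique fixed point $\eta=O(\rho)$, which is continuous in $\rho$. Then (7) holds with
$$\omega=\rho^2[\chi_1^\eta],\qquad\Psi=x+\eta,\qquad\Phi=x+\omega+\rho^2L_\beta\chi_2^\eta,\qquad g=\rho^2L_\beta\chi_1^\eta.$$

To obtain (8), write $\zeta=\zeta_1+i\zeta_2$, where $\zeta_1=(\log|\gamma'|)'$ and $\zeta_2=\kappa|\gamma'|$. Since $|\coth y-1/y|\le1$, we have $\eta'=\frac\rho2(\zeta_2-[\zeta_2])+O(\rho^2)$. Using (4), $[\zeta_1]=0$ and an integration by parts,
$$\frac\omega{\rho^2}=\frac12[\zeta_1'\eta]+\frac{2\rho}3[\zeta_1\zeta_2]+O(\rho^2)=\Big(-\frac14+\frac23\Big)\rho\,[\zeta_1\zeta_2]+O(\rho^2).$$
This gives (8), because $[\zeta_1\zeta_2]=J/2\pi$. In the symmetric case, $\chi_1$ is odd and $\chi_2$ is even. The iteration then preserves odd $\eta$, so $\omega=0$. ∎

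The map $\gamma\circ\Phi$ takes the periodic strip $0<\operatorname{Im}x<\beta$ conformally onto the ring. The node $\gamma(t)$ has conformal angle $\Phi^{-1}(t)$, and its center has conformal angle $\Psi^{-1}(t)$. The number $\omega=[\Psi^{-1}-\Phi^{-1}]$ is the mean difference between these angles.

## 3 Invertibility on Trapezoidal Grids

We state the results first and prove them in Sections 3.1–3.4.

**Theorem 1.** *Let $\gamma$ be as in Section 2 and fix $p\ge0$. There are positive constants $\rho_0,\nu_0,C_0,C$ such that the following statements hold whenever $\nu_0/N\le\rho\le\rho_0$ and*
$$N\text{ is odd}\qquad\text{or}\qquad|\cos(N\omega(\rho)/2)|\ge C_0\rho. \tag{9}$$

*(a) The matrix $A$ is invertible, and $Ne^{N\rho/4}\le\|A^{-1}\|_2\le Ne^{CN\rho}$.*

*(b) If $N$ is even, then*
$$\operatorname{sign}\det A=\varepsilon_N\operatorname{sign}\cos(N\omega(\rho)/2),$$
*where $\varepsilon_N=\pm1$ does not depend on $\rho$.*

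*(c) Let $b$ be real-analytic on $\Sigma$ and let $\sigma$ solve (1). There are $\rho_b,C_b>0$, depending also on $b$, such that for $\rho\le\rho_b$ the solution of $\sum_jA_{ij}\sigma_j=b(x_i)$ satisfies*
$$\max_j|\sigma_j-\sigma(x_j)|\le C_b\big(\rho^{p+1}+N^{-1}e^{-N\rho/2}\big).$$

**Corollary 1.** *For $\gamma$ and $p$ as in Theorem 1, there is $c_0>0$ such that $A$ is invertible whenever $\nu_0/N\le\rho\le c_0N^{-1/3}$. For analytic data, as $N\to\infty$, the density error is $O(h^{(p+1)/2})$ if $\rho=\sqrt h$. It is $O((N^{-1}\log N)^{p+1})$ if $\rho=(2p+1)N^{-1}\log N$.*

**Corollary 2.** *Suppose in addition that $J\ne0$. For all large even $N$ there is a smallest $\rho_N\ge\nu_0/N$ at which $A$ is singular, and*
$$\rho_N=(1+o(1))\Big(\frac{24\pi^2}{5|J|N}\Big)^{1/3}.$$

**Remark 1.** Every noncircular analytic curve has parametrizations with $J\ne0$ that are arbitrarily close to constant speed. Indeed, if the speed is proportional to $1+\epsilon\,\mathrm d\kappa/\mathrm ds$, then $J$ is a positive multiple of $-\epsilon\oint(\mathrm d\kappa/\mathrm ds)^2\,\mathrm ds$. On the other hand, a mirror-symmetric parametrization, such as that of the starfish in [3], has $\omega\equiv0$. Its trapezoidal matrices are invertible throughout $\nu_0/N\le\rho\le\rho_0$, so such test curves conceal the resonance.

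**Remark 2.** Let $A_\epsilon$ be a compressed matrix with $\|A-A_\epsilon\|_2\le\epsilon$, as produced by a direct solver. Under the assumptions of Theorem 1, $A_\epsilon$ is invertible if $\epsilon Ne^{CN\rho}\le1/2$. The relative $\ell^2$ change in the solution is then at most $2\epsilon Ne^{CN\rho}$. For the logarithmic radius in Corollary 1, a tolerance equal to a fixed power of $1/N$ therefore preserves the convergence rate.

### 3.1 Inverting the Regularized Operator

We first invert $\mathcal A$ itself, at the cost of slightly more than $\rho$ in the width of analyticity.

**Lemma 3.** *For $|s|\le d/4$, the operator $\mathcal A$ has a two-sided inverse, independent of $s$, with*
$$\|\langle D\rangle^{-1}\mathcal A^{-1}b\|_{s-\rho-C\rho^2}\le C\|b\|_s.$$

*Proof.* We write $\doteq$ for equality up to an operator of norm $O(\rho)$ from $H_{-d}$ to $H_d$. Identities are checked on real trigonometric polynomials and extend by continuity.

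Let $\mathcal C_\pm u=\operatorname{Re}((\Pi u)\circ\phi^{\pm1})$. Since $\phi^{\pm1}=t\pm i\rho+O(\rho^2)$, Lemma 1 gives
$$\|\mathcal C_\pm u\|_s\le C\|u\|_{s\mp\rho+C\rho^2},\qquad|s|\le d/2.$$
On the line $\operatorname{Im}t=2d$ we have $|(\Pi u)\circ\phi^{\pm1}-\Pi u|\le C\rho\|u\|_{-d}$. The modes $l\le0$ of this difference are therefore at most $C\rho e^{-2d|l|}\|u\|_{-d}$. Now $f-\Pi\operatorname{Re}f$ depends only on the modes $l\le0$ of $f$, and it vanishes for $f=\Pi u$. Hence
$$\|(\Pi u)\circ\phi^{\pm1}-\Pi\mathcal C_\pm u\|_{3d/2}\le C\rho\|u\|_{-d}. \tag{10}$$
Composing with $\phi^{\mp1}$ and taking real parts gives $\mathcal C_\mp\mathcal C_\pm\doteq I$. Thus $\mathcal C_+$ has the inverse
$$\mathcal C_+^{-1}=\mathcal C_-(\mathcal C_+\mathcal C_-)^{-1}=(\mathcal C_-\mathcal C_+)^{-1}\mathcal C_-,$$
which is bounded from $H_s$ to $H_{s-\rho-C\rho^2}$.

Since $TK_0\doteq K_0$, equations (3), (5) and (10) give $\mathcal AS^{-1}\doteq\operatorname{Re}Q\Pi\,\mathcal C_+$. Let $E=e_p(\rho|D|)\ge I$. By Lemma 1, $\operatorname{Re}Q\Pi E^{-1}=I+O(\rho)$ on $H_s$. The remainder hidden in $\doteq$ is still $O(\rho)$ on $H_s$ after right multiplication by $\mathcal C_+^{-1}E^{-1}$. Consequently
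$$\mathcal A=(I+\mathcal E)E\,\mathcal C_+S,\qquad\|\mathcal E\|_{H_s\to H_s}\le C\rho,$$
and each factor can be inverted. ∎

### 3.2 Localization at the Nyquist Frequency

To prove part (b), we also need matrices with shifted targets. For $\tau\in\mathbb R$, define
$$(B_\tau\mu)_j=h\sum_lG_p\big(\gamma(t_j+\tau),c(t_j+\tau),\gamma(t_l)\big)\mu_l.$$
Then $A=B_0\operatorname{diag}|\gamma'(t_j)|$. All estimates below are uniform in $\tau$. We identify $\mu\in\mathbb R^N$ with its real trigonometric interpolant of degree at most $n$, using $\cos nt$ for the top mode when $N$ is even.

By Poisson summation, $h\sum_l\mu_l\delta_{t_l}=\sum_{m\in\mathbb Z}e^{imNt}\mu$. Hence
$$(B_\tau\mu)_j=\big((\mathcal A+\mathcal B)\mu\big)(t_j+\tau),$$
where the aliasing operator $\mathcal B$ has symbol $\mathfrak b_k=\sum_{m\ne0}e^{imN\tau}\mathfrak a_{k+mN}$. By (6),
$$|\mathfrak b_k(t)|\le Cn^{-1}(n\rho)^pe^{-(\rho-C\rho^2)(N-|k|)},\qquad|k|\le n,\quad|\operatorname{Im}t|\le2d. \tag{11}$$

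Let $\delta\in(0,1/20]$ be a constant, to be fixed in Section 3.3. The thresholds $\rho_0$ and $\nu_0$ are chosen after $\delta$. The constants $C$ in Sections 3.2 and 3.3 do not depend on $\delta$.

Let $P$ project onto the modes $|k|\le(1-\delta)n$. Lemmas 1 and 3, together with (11), give
$$\|\mathcal BP\mathcal A^{-1}\|_{H_s\to H_s}\le C(n\rho)^pe^{-2\delta n\rho+Cn\rho^2}\le\tfrac12.$$
Therefore $\mathcal A_N=\mathcal A+\mathcal BP$ has a two-sided inverse, and
$$\|\langle D\rangle^{-1}\mathcal A_N^{-1}b\|_{s-2\rho}\le C\|b\|_s,\qquad|s|\le d/4. \tag{12}$$

Let $\mu_{\rm low}$ consist of the modes $|k|<(1-2\delta)n$ of $\mu$. The next lemma shows that a null vector has almost none of these.

**Lemma 4.** *For $\mu\in\mathbb R^N$ and $0\le s\le d/4$,*
$$\|\langle D\rangle^{-1}\mu_{\rm low}\|\le Ce^{2n\rho}\big(e^{sn}\|B_\tau\mu\|_N+n^{-1}e^{-s\delta n}\|\mu\|\big).$$

*Proof.* Let $U=(\mathcal A+\mathcal B)\mu$. Lemma 1, (6) and (11) give $\|DU\|_{d/2}\le Ce^{dn/2}\|\mu\|$. Hence
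$$|\hat U_k|\le Cn^{-1}e^{-(d/2)\,||k|-n|}\|\mu\|\qquad\text{for }|k|\ge n.$$
The $k$-th discrete Fourier coefficient of $B_\tau\mu$ is $\sum_m\hat U_{k+mN}e^{i(k+mN)\tau}$. The same bound therefore holds for $|k|<n$, once the modulus of that coefficient is added to the right-hand side. Summing over $k$,
$$\|U\|_{-s}\le C\|B_\tau\mu\|_N+Cn^{-1}e^{-sn}\|\mu\|.$$
Moreover, $\mathcal A_N\mu=U-\mathcal B(I-P)\mu$, and $\|\mathcal B(I-P)\mu\|_{-s}\le Cn^{-1}e^{-s(1-\delta)n}\|\mu\|$. By (12),
$$\|\langle D\rangle^{-1}\mu\|_{-s-2\rho}\le C\|B_\tau\mu\|_N+Cn^{-1}e^{-s(1-\delta)n}\|\mu\|.$$
Removing the weight from the modes $|k|<(1-2\delta)n$ proves the claim. ∎

### 3.3 Estimates in the Nyquist Band

Near the frequency $n$, a mode and its alias have comparable size and may cancel. We reduce this interaction to the problem of finding a holomorphic $V$ that is real on the real axis and satisfies $\operatorname{Re}(e^{i\alpha}V_\beta)=0$, with a constant phase $\alpha$. The reduction uses the real weight $e^{ng}$. This is the classical device for removing a variable phase from a Riemann–Hilbert problem, and it plays the role of the imaginary gauge transformation of Hatano and Nelson [5].

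**Lemma 5.** *There are $\delta,C_1,C_2>0$ with the following property. Suppose that*
$$|\cos n(\tau+\omega)|\ge C_1(\rho+e^{-n\rho}),\qquad\text{or that }N\text{ is odd and }e^{-n\rho}\le\rho^2. \tag{13}$$
*Then every $\mu\in\mathbb R^N$ with $\mu_{\rm low}=0$ satisfies $\|\mu\|\le ne^{C_2n\rho}\|B_\tau\mu\|_N$.*

*Proof.* Let $\mathcal T$ be the span of the $e^{ikt}$ with $k\in\mathbb Z+n$ and $|k|\le2\delta n$. These functions are periodic for even $N$ and antiperiodic for odd $N$. We can write $\mu_j=(-1)^jv(t_j)$, with $v\in\mathcal T$ real and $\|v\|=\|\mu\|_N\ge\|\mu\|$.

*Extracting the oscillation.* The measure $h\sum_l\mu_l\delta_{t_l}$ equals $\sum_{m\text{ odd}}e^{imnt}v$. Its positive frequencies come from $m\ge1$, and its image under $R$ is $O(e^{-dn}\|v\|)$. At $t=t_j+\tau$ we have $e^{imn\phi(t)}=(-1)^je^{imn(\tau+\psi(t))}$ for odd $m$. At these points, (5) gives
$$(B_\tau\mu)_j=(-1)^j\frac{e_p(n\rho)}n\operatorname{Re}\Big(e^{in(\tau+\psi(t))}\sum_{l\ge0}\lambda_l(t)\big((D/n)^lv\big)(\phi(t))\Big)+O(e^{-dn}\|v\|). \tag{14}$$
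Here the $\lambda_l$ are the Taylor coefficients in $\xi$ of
$$\lambda(t,\xi)=\frac1{e_p(n\rho)}\sum_{m=1,3,\dots}e^{i(m-1)n(\tau+\psi(t))}\sum_{l=0}^pa_l(t)(n\rho)^l(m+\xi)^{l-1}.$$
This function is holomorphic and uniformly bounded for $|\operatorname{Im}t|\le2d$ and $|\xi|\le1/2$. Hence $|\lambda_l|+|\lambda_l'|\le C2^l$ on the real axis. The term $m=1$, denoted by $\lambda^{(1)}$, is $1+O(\rho+|\xi|)$. The other terms sum to $O(e^{-n\rho})$.

*Straightening the ring.* For $z\in\mathcal T$, define $z^\sharp=(e^{ng}\,z\circ\Phi)_\beta$. By (7), at $t=\Psi(x)$,
$$e^{in(\tau+\psi(t))}z(\phi(t))=e^{i\alpha}\,e^{-n(\operatorname{Im}\psi(t)+\operatorname{Re}g_\beta(x))}\,z^\sharp(x),\qquad\alpha=n(\tau+\omega).$$
The middle factor on the right is real and at least $e^{-Cn\rho}$. Put
$$W_l=((D/n)^lv)^\sharp,\qquad W=W_0,\qquad Z=\operatorname{Re}\Big(e^{i\alpha}\sum_l(\lambda_l\circ\Psi)W_l\Big).$$
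At the points $y_j=\Psi^{-1}(t_j+\tau)$, equation (14) gives
$$\|(Z(y_j))_j\|_N\le\vartheta:=ne^{Cn\rho}\big(\|B_\tau\mu\|_N+e^{-dn}\|v\|\big). \tag{15}$$

*Preserving the band limit.* On $|\operatorname{Im}x|\le d/2$ we have $|z^\sharp|\le C\sqrt n\,e^{\delta dn+Cn\rho}\|z\|$. For $|k|>3\delta n$, the $k$-th Fourier coefficient of $z^\sharp$ is therefore at most
$$e^{-\delta dn/4}e^{-(d/2)(|k|-3\delta n)}\|z\|.$$
On the other hand, $z^\sharp(\cdot-i\beta)=e^{ng}z\circ\Phi$ has norm at least $e^{-Cn\rho}\|z\|$. The modes $|k|>3\delta n$ contribute negligibly to this norm, and the shift changes the other modes by at most a factor $e^{3\delta n\beta}$. If $P_>$ projects onto $|k|>3\delta n$, we conclude that
$$\|z^\sharp\|\ge e^{-Cn\rho}\|z\|,\qquad\|\langle D\rangle^2P_>z^\sharp\|\le e^{-\delta dn/8}\|z^\sharp\|. \tag{16}$$
The same bounds hold for $e^fz^\sharp$ if $f$ is periodic, holomorphic and $O(1)$ on $|\operatorname{Im}x|\le d/2$.

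Write $|W|_1^2=\|W\|^2+\|DW\|^2$. By (16), $|DW_l|_1\le4\delta n|W_l|_1$. Differentiating the definition of $z^\sharp$ gives
$$W_{l+1}=\xi_0W_l+\frac{DW_l}{n\Phi'_\beta},\qquad\xi_0=\frac{ig'_\beta}{\Phi'_\beta}=O(\rho).$$
By induction,
$$|W_l|_1\le(5\delta)^l|W|_1,\qquad\|W_l-\xi_0^lW\|\le2l(5\delta)^{l-1}|W|_1/n.$$
Since $10\delta\le1/2$, these bounds can be summed against the $\lambda_l$. We obtain $|Z|_1\le C|W|_1$, and $Z$ differs from $\operatorname{Re}(e^{i\alpha}\lambda(\Psi,\xi_0)W)$ by at most $C|W|_1/n$ in norm. Put $\lambda_*=\lambda^{(1)}(\Psi,\xi_0)$. The sampling inequality and (15) now give
$$\|\operatorname{Re}(e^{i\alpha}\lambda_*W)\|\le C\big(\vartheta+n^{-1}|W|_1+e^{-n\rho}\|W\|\big). \tag{17}$$

*Removing the remaining phase.* The function $\log\lambda_*$ is holomorphic and $O(\rho)$ on $|\operatorname{Im}x|\le9d/10$. Put $\alpha'=\alpha+[\arg\lambda_*]=\alpha+O(\rho)$ and $\tilde g=L_\beta\arg\lambda_*$. Then $\tilde g$ is real, and it is $O(1)$ on $|\operatorname{Im}x|\le3d/4$. The function
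$$V=e^{\tilde g+ng}\,v\circ\Phi$$
is real on the real axis, and $V_\beta=e^{\tilde g_\beta}W$. Moreover,
$$e^{i\alpha}\lambda_*W=|\lambda_*|e^{-\operatorname{Re}\tilde g_\beta}\,e^{i\alpha'}V_\beta.$$
The real factor is bounded above and below, so (17) becomes
$$\|\operatorname{Re}(e^{i\alpha'}V_\beta)\|\le C\big(\vartheta+n^{-1}|V_\beta|_1+e^{-n\rho}\|V_\beta\|\big). \tag{18}$$

*Solving the constant-phase problem.* Because $V$ is real, the $k$-th Fourier coefficient of $\operatorname{Re}(e^{i\alpha'}V_\beta)$ is $\cos(\alpha'+i\beta k)\hat V_k$. We have $|\cos(\alpha'+i\beta k)|^2=\cos^2\alpha'+\sinh^2\beta k$, while $V_\beta$ has coefficients $e^{-\beta k}\hat V_k$. Hence
$$\|\mathfrak m(D)V_\beta\|\le C\|\operatorname{Re}(e^{i\alpha'}V_\beta)\|,\qquad\mathfrak m(k)=\min(1,|\cos\alpha'|+\rho|k|),\quad k\in\mathbb Z+n.$$
Parity enters here: for odd $N$, every frequency satisfies $|k|\ge1/2$. If $C_1$ is large, either alternative in (13) therefore implies
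$$\mathfrak m(k)\ge\rho/2,\qquad\mathfrak m(k)\ge\tfrac12\min(C_1,\rho^{-1})\,e^{-n\rho}.$$
We also have $|k|/n\le(3\delta+(n\rho)^{-1})\mathfrak m(k)$ for $|k|\le3\delta n$. The remaining modes are controlled by (16), because $e^{-\delta dn/8}\le e^{-n\rho}$. Thus (18) yields
$$\|\mathfrak m(D)V_\beta\|\le C\vartheta+C\big(\delta+C_1^{-1}+\rho+(n\rho)^{-1}\big)\|\mathfrak m(D)V_\beta\|.$$
We fix $\delta$ small and $C_1$ large, and then $\rho_0$ small and $\nu_0$ large, so that the last term is absorbed. This gives $\|V_\beta\|\le Ce^{n\rho}\vartheta$, and then $\|v\|\le e^{Cn\rho}\vartheta$ by (16). Finally, the term $ne^{Cn\rho-dn}\|v\|$ coming from $\vartheta$ is absorbed as well. ∎

### 3.4 Global Matrix Bounds and Convergence

We can now prove Theorem 1 and its corollaries.

*Invertibility.* Assume (13). The sampling inequality, Lemma 1, (6) and (11) give $\|B_\tau\mu_{\rm low}\|_N\le C\|\langle D\rangle^{-1}\mu_{\rm low}\|$. Applying Lemma 5 to $\mu-\mu_{\rm low}$, and then Lemma 4, we find
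$$\begin{aligned}\|\mu\|&\le Cne^{C_2n\rho}\big(\|B_\tau\mu\|_N+\|\langle D\rangle^{-1}\mu_{\rm low}\|\big)\\&\le Ce^{(C_2+2)n\rho}\big(ne^{sn}\|B_\tau\mu\|_N+e^{-s\delta n}\|\mu\|\big).\end{aligned}$$
Take $s=(C_2+3)\rho/\delta$, which is at most $d/4$ for small $\rho$. The last term becomes $Ce^{-n\rho}\|\mu\|$ and is absorbed. Thus (13) implies that $B_\tau$ is invertible, with $\|B_\tau^{-1}\|_2\le ne^{Cn\rho}$.

With $C_0=2C_1$, condition (9) implies (13) at $\tau=0$. This is immediate if $e^{-n\rho}\le\rho^2$. Otherwise $n\rho<2\log(1/\rho)$, and (8) gives $\cos n\omega\ge1/2$. We may assume throughout that $C_1(\rho+e^{-n\rho})\le1/2$, so (13) holds in this case too. This proves the upper bound in (a).

For the lower bound, take $\mu=\cos\lfloor n\rfloor t$. Then $\|\mu\|_N\ge1/\sqrt2$, while (6) and (11) give $\|B_0\mu\|_N\le Cn^{-1}(n\rho)^pe^{-(\rho-C\rho^2)n}$.

*Sign of the determinant.* Fix an even $N$. We regard $\det B_\tau$ as a continuous function of $(\rho,\alpha)\in[\nu_0/N,\rho_0]\times\mathbb R$, where $\tau=\alpha/n-\omega(\rho)$. For each integer $m$, the set
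$$\{(\rho,\alpha):|\alpha-m\pi|<\pi/2,\ |\cos\alpha|\ge C_1(\rho+e^{-n\rho})\}$$
is connected, since each of its $\rho$-sections is an interval containing $m\pi$. The determinant does not vanish on this set, so its sign is constant there.

Replacing $\alpha$ by $\alpha+\pi$ replaces $\tau$ by $\tau+h$, which permutes the $N$ rows cyclically. Since $N$ is even, this reverses the sign, as in Mairhuber's exchange argument [11]. The sign on the $m$-th set is therefore $(-1)^m\varepsilon_N$. Taking $\tau=0$, that is, $\alpha=n\omega$, proves (b).

*Convergence.* Take $\tau=0$ and write $b$ for $b\circ\gamma$. Then $b\in H_s$ for some $s\in(0,d/4]$, and constants may now depend on $b$. Put $\mu^*=S^{-1}b$ and $\mu^\circ=\mathcal A_N^{-1}b$. For small $\rho$, both are uniformly bounded in $H_{3s/4}$. Taylor's theorem applied to $F\mu^*$, and (11), give
$$\|(S-\mathcal A)\mu^*\|_{s/2}\le C\rho^{p+1},\qquad\|\mathcal BP\mu^*\|_{s/2}\le CN^{-1}e^{-N\rho/2}.$$
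Since $\mathcal A_N(\mu^\circ-\mu^*)=(S-\mathcal A-\mathcal BP)\mu^*$, estimate (12) bounds $\|\mu^\circ-\mu^*\|_{s/4}$ by $C(\rho^{p+1}+N^{-1}e^{-N\rho/2})$. The same bound follows for the maximum norm.

It remains to compare $\mu^\circ$ with the discrete solution. At the nodes,
$$B_0P\mu^\circ=b-\mathcal A(I-P)\mu^\circ.$$
Both $(I-P)\mu^\circ$ and $\mathcal A(I-P)\mu^\circ$ are uniformly $O(e^{-sn/4})$. By (a), the discrete solution differs from $\mu^\circ$ at each node by at most $CN^{3/2}e^{CN\rho-sn/4}$. For $\rho\le\rho_b$, this is $O(N^{-1}e^{-N\rho/2})$. Dividing by $|\gamma'|$ proves (c). ∎

*Proof of the corollaries.* By (8), $N|\omega|/2\le1$ when $N\rho^3$ is small enough. Condition (9) then holds, and Corollary 1 follows from (a) and (c).

For Corollary 2, put $\rho_*=(24\pi^2/(5|J|N))^{1/3}$. Uniformly for $0<u\le2$,
$$N|\omega(u\rho_*)|/2=\pi u^3/2+o(1).$$
Fix a small $\epsilon>0$ and let $N$ be large and even. Condition (9) holds with a positive cosine on $[\nu_0/N,(1-\epsilon)\rho_*]$, and with a negative cosine at $(1+\epsilon)\rho_*$. By (a), $\det A$ has no zero on the first interval. By (b) and continuity, it has a zero below $(1+\epsilon)\rho_*$. ∎

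## 4 Singular Matrices on Panel Meshes

The planar experiments in [3] use Gauss–Legendre panels. If the radius is proportional to the panel length, as in [9], it jumps between panels. We show that this can cause singularity at a fixed ratio of radius to mesh size. The notation of this section is independent of Section 3.

**Theorem 2.** *Let $\Sigma$ be a circle, and fix $p\ge0$, an odd $q\ge1$ and $\epsilon\in(0,1]$. Use $q$ Gauss–Legendre nodes in arclength on each panel, with interior centers at a distance of $\nu$ times the panel length. There is $\nu_1=\nu_1(p,q,\epsilon)$ such that, for every $\nu\ge\nu_1$, the matrix (2) is singular on some arbitrarily fine meshes whose longest and shortest panels have length ratio at most $1+\epsilon$.*

*Proof.* *Reducing to one cell.* Let $\Sigma$ have radius $R$. For a target at angle $\theta$, a source at angle $\theta'$ and an expansion radius $\varrho R$, expanding the logarithm gives
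$$2\pi G_p=-\log R+\sum_{k\ge1}\frac{f_k(\varrho)}k\cos k(\theta-\theta'),\qquad f_k(\varrho)=\sum_{l\le p}\binom kl\varrho^l(1-\varrho)^{k-l}. \tag{19}$$
The symbol $f_k$ appears in [13], and its flat limit $f(z)=e^{-z}e_p(z)$ appears in [10, 13].

A *cell* is a partition of $[0,2\pi)$ into an even number $M$ of panels. Denote its nodes by $y_1<\dots<y_{Mq}$, and the length of the panel containing $y_i$ by $\ell(i)$. We cover the circle by an even number $L$ of scaled copies of the cell. Consider charges $w_j\sigma_j$ that change sign from each copy to the next. Only the frequencies congruent to $L/2$ modulo $L$ survive in (19). Thus $A$ is singular whenever the matrix
$$\mathsf A^L_{ij}=\sum_{k=1/2,\,3/2,\dots}\frac{f_{Lk}(\nu\ell(i)/L)}k\cos k(y_i-y_j)$$
is singular. By dominated convergence, as $L\to\infty$ this matrix tends to
$$\mathsf A_{ij}=\sum_{k=1/2,\,3/2,\dots}\frac{f(\nu\ell(i)k)}k\big(\cos ky_i\cos ky_j+\sin ky_i\sin ky_j\big).$$

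It suffices to find two cells with opposite signs of $\det\mathsf A$, with the same $M$ and with all lengths in an interval $[\ell_-,\ell_+]$ satisfying $\ell_+\le(1+\epsilon)\ell_-$. The signs persist for all large $L$. Then $\det\mathsf A^L$ vanishes somewhere on the segment joining the two vectors of panel lengths.

*Choosing the cells.* Let $K\ge8q^2$ be a large integer, and put $B=4^{q+1}K$ and $M=KB$. We use $B$ long panels, two medium panels and $M-B-2$ short panels. Their lengths satisfy $\ell_-<\ell<\ell_+<(1+\epsilon)\ell_-$ and add up to $2\pi$. For $0\le j\le B/2$, cell $j$ lists the panels in the order
$$\text{medium},\quad2j\text{ long},\quad\text{medium},\quad(B-2j)\text{ long},\quad\text{all short}.$$

*Finding the dominant term.* Expand $\det\mathsf A$ by multilinearity in the rows. Each nonzero term assigns distinct functions $\cos ky$ or $\sin ky$ to the rows. If row $i$ receives the frequency $k_i$, the term is $\prod_if(\nu\ell(i)k_i)$ times a bounded coefficient independent of $\nu$.

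By the rearrangement inequality, the cost $\sum_i\ell(i)k_i$ is minimal exactly for the following assignments. The long panels receive the lowest $Bq/2$ frequencies, the medium panels receive the next $q$, and the short panels receive the next $(M-B-2)q/2$. Each of these frequencies is used twice. All such terms share the same product of values of $f$.

For every $\eta>0$ we have $e^{-z}\le f(z)\le C_\eta e^{-(1-\eta)z}$, and all other costs exceed the minimum by a fixed gap. The sum of the other terms is therefore negligible relative to this product as $\nu\to\infty$. We obtain
$$\det\mathsf A=c_\nu\big(\Delta_{\rm all}\Delta_{\rm long}\Delta_{\rm med}\Delta_{\rm short}+o(1)\big),\qquad c_\nu>0. \tag{20}$$
Each of the last three factors is the determinant of the assigned cosines and sines at the nodes of the corresponding panels. The factor $\Delta_{\rm all}$ uses all these functions and all nodes. No further sign arises, since sorting the rows moves each medium panel past an even number of rows.

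The factors $\Delta_{\rm all}$ and $\Delta_{\rm long}$ are trigonometric Vandermonde determinants. Each is a fixed nonzero constant times $\prod_{i<i'}\sin((y_{i'}-y_i)/2)$ over its nodes, so its sign does not depend on $j$.

The factor $\Delta_{\rm short}$ is translation invariant, so it is an analytic function of $\ell_-$ alone. A nonzero combination of cosines and sines with $m$ distinct positive frequencies solves a constant-coefficient equation of order $2m$. By Rolle's theorem, it cannot have $2m$ zeros in an interval shorter than $c_m/\max k$, where $c_m>0$ depends only on $m$. Hence $\Delta_{\rm short}\ne0$ for small $\ell_-$. By analyticity, we can arrange $\Delta_{\rm short}\ne0$ through an arbitrarily small change of our three lengths.

*Changing the sign.* It remains to show that $\Delta_{\rm med}(j)$ takes both signs. For $j=0$, the medium panels are adjacent. Their total length is at most $8\pi/M$, and their frequencies are at most $Bq$. The preceding zero count gives $\Delta_{\rm med}(0)\ne0$ if $K$ is large in terms of $q$.

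In cell $j$, the second medium panel is translated by $2j\ell_+$. Pass to the basis $e^{\pm iky}$ and expand along the $q$ rows of that panel. This expresses $\Delta_{\rm med}(j)$ as a linear combination of at most $4^q$ sequences $e^{2ij\ell_+\lambda}$. Each $\lambda$ is a sum of $q$ numbers $\pm k$ with $Bq/2<k<Bq/2+q$. Because $q$ is odd, these cannot cancel, and $Bq/4\le|\lambda|\le Bq^2$. Since $2\pi/M\le\ell_+\le4\pi/M$, the angle $\vartheta=2\ell_+|\lambda|$ lies in $[\pi q/K,\pi]$.

For each such angle, take $m=\lceil\pi/(2\vartheta)\rceil\le K$, so that $\cos m\vartheta\le0$. The polynomial $1-2\cos(m\vartheta)X^m+X^{2m}$ has nonnegative coefficients and vanishes at $e^{\pm i\vartheta}$. The product $\sum_jp_jX^j$ of these polynomials has $p_0=1$, all $p_j\ge0$, and degree at most $2K4^q=B/2$. Therefore
$$\sum_{j=0}^{B/2}p_j\Delta_{\rm med}(j)=0.$$
Some $\Delta_{\rm med}(j)$ must have the sign opposite to that of $\Delta_{\rm med}(0)$. By (20), cells $0$ and $j$ give opposite signs of $\det\mathsf A$ for all large $\nu$. ∎

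**Remark 3.** Unequal radii are the cause. If $R<1$ and all radii equal some $\varrho R$ with $0<\varrho<1$, every Fourier coefficient in (19) is positive. The matrix $A$ and all its principal submatrices are then invertible, for any distinct nodes and positive weights.

## 5 Conclusions

Accurate quadrature does not guarantee that the square single-layer QBX matrix is invertible. On trapezoidal grids, within the range of Theorem 1, the only obstruction is a resonance of the Nyquist mode with the conformal rotation of the centers. It is absent for odd $N$ and for mirror-symmetric parametrizations. Otherwise it cannot occur until the radius is of order $h^{1/3}$, which leaves room for convergent choices of the radius. On panel meshes, arbitrarily small relative differences in panel length can cause singularity at a sufficiently large fixed ratio $\nu$.

These results are theoretical, and we report no numerical experiments. The singular radii of Corollary 2 lie where the inverse is already exponentially large in $N^{2/3}$, so they mark the limit of the method in exact arithmetic. We have not quantified $\nu_1$, and Theorem 2 makes no claim about the customary value $\nu=1/2$ or about even $q$. The diagonal blocks inverted by a hierarchical solver on noncircular curves, other kernels, and surfaces in three dimensions are not treated here.
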